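# THE MEMORY NEEDED FOR VARIANCE ESTIMATION IN NONPARAMETRIC REGRESSION MODELS WITH MULTIVARIATE PREDICTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study estimation of the error variance in nonparametric regression by algorithms that read $n$ observations sequentially $p$ times and hold $B$ bits, where $B$ is at least a constant multiple of $\log^2 n$. The regression function has known Hölder smoothness $s$ on $[0,1]^d$, the design density is unknown and bounded away from zero and infinity, and the errors are i.i.d. with bounded fourth moment. Put $S=\min(pB,n)$ and $\alpha=\min(s,1)$. The minimax root mean squared error is $n^{-1/2}+(n^2S)^{-s/(2s+d)}$ when $S\le n^{4s/d}$, and $(n^sS^\alpha)^{-2/(4\alpha+d)}$ otherwise. This holds up to powers of $\log n$, except when $s>1$ and $S>n^{4s/d}$, where it holds up to an arbitrarily small power of $n$. For regression functions with one derivative, root-$n$ estimation in one pass takes polylogarithmic memory for $d\le2$, about $n^{1/2}$ bits for $d=3$, and about $n$ bits for $d=4$. The lower bounds hold for Gaussian errors. They also determine the minimax exponent without memory restrictions for $s>1$ and $d>4s$, where the earlier lower bound required error laws that vary with the predictor.

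*AMS subject classifications.* Primary 62G08; Secondary 62C20, 68Q11.

*Keywords.* Variance estimation, multivariate regression, limited memory, minimax rate, degenerate U-statistic.

## 1. INTRODUCTION

Suppose that we observe

$$Y_i=m(X_i)+\epsilon_i\qquad(1\le i\le n),\tag{1.1}$$

where the $X_i$ are drawn independently from an unknown density $f$ on $[0,1]^d$. The errors are i.i.d., independent of the design, and have mean zero and variance $\tau$. The parameter of interest is $\tau$, and $m$ is a nuisance function of smoothness $s$. This paper determines how the attainable accuracy depends on the memory available to the estimator.

Residual-based estimators fit $m$ and average the squared residuals (Hall and Marron, 1990; Spokoiny, 2002). Difference-based estimators avoid the fit, and their low computational cost is a main reason for using them. On an ordered univariate design, the estimators of Rice (1984) and Hall *et al.* (1990) need one pass and a few stored numbers. Lee, Kim and Park (2006) sought a cheap estimator for random multivariate predictors. They averaged $(Y_i-Y_j)^2/2$ over pairs with $|X_i-X_j|\le h$, and with one derivative they obtained the rate $n^{-1/2}+n^{-4/(d+4)}$. However, close pairs are scattered through the sample. The obvious ways to find them are to store the whole sample or to read it about $n$ times. We ask whether this cost belongs to the estimator or to the problem.

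With unlimited memory the rates are largely understood. On a regular grid the minimax rate is $n^{-1/2}+n^{-2s/d}$ (Cai *et al.*, 2009). For random design and $s\le1$ it is $n^{-1/2}+n^{-4s/(4s+d)}$ (Robins *et al.*, 2008; Shen *et al.*, 2020; Aronow and Lopatto, 2026). For $s>1$ and $d>4s$, Aronow and Lopatto (2026) and Dobriban *et al.* (2026) corrected close-pair differences by local polynomials, and the former proved that the minimax exponent is $2(s+1)/(d+4)$. As Aronow and Lopatto point out, their lower bound uses error laws that depend on the predictor, so it does not apply to (1.1).

Less is known under memory restrictions. Quan and Lin (2022) treated one-pass estimation of the regression function itself. The closest work concerns testing uniformity of a discrete distribution. There Diakonikolas *et al.* (2019) and Canonne and Yang (2023) found two algorithmic regimes, which correspond to the two branches of our rate for uniform design. The lower bounds of the former match for part of the parameter range. We know of no memory bounds for variance estimation in (1.1).

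We obtain the minimax exponent for every $s$, $d$ and number of passes, and every memory size above order $\log^2n$. With little memory, the optimal method is a randomized multilevel approximation of a residual sum of squares. With more memory, close pairs are optimal. The change occurs when memory times passes equals $n^{4s/d}$, and the rate at that point is the regular-grid rate. Beyond that point, when $s>1$, an unknown design density gives a slower rate than the uniform design.

The last regime is the hardest. There the density can conspire with $m$, and the information about $\tau$ is spread over configurations of many observations. Our main tool is an inequality showing that a small-memory algorithm cannot be strongly correlated with a local degenerate U-statistic of any fixed order.

Several ingredients have precedents. The multilevel estimator follows the principle of multilevel Monte Carlo (Giles, 2008). Lemma 1 is a many-party, second-moment relative of the data processing inequalities of Hadar *et al.* (2019) and Liu (2021), and it uses the cut-and-paste identity of Bar-Yossef *et al.* (2004). Dyadic splitting of a stream was used by Dinur (2020). Lemma 3 is a version of the fixed-order interpolation construction of Aronow and Lopatto (2026), who also used weights whose squares sum to one.

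## 2. RESULTS

Fix $s>0$, $d\ge1$, $L>0$, $\Lambda>1$ and $\mu_4>3$, and let $\ell=\lceil s\rceil-1$. Conditions (A) are the following.

- The derivatives of $m$ of order at most $\ell$ are bounded by $L$. Those of order $\ell$ are Hölder continuous with exponent $s-\ell$ and constant $L$.
- $\Lambda^{-1}\le f\le\Lambda$.
- $E\epsilon_1^4\le\mu_4$.

Constants $c,C,C_0$ may depend on these fixed quantities, but not on $n$, $p$ or $B$. All statements are for sufficiently large $n$.

A *$(p,B)$-estimator* reads $(X_1,Y_1),\dots,(X_n,Y_n)$ in this order $p$ times and maintains a state in $\{0,1\}^B$. Each new state is an arbitrary measurable function of the old state, the current observation, its index, the pass number, and a random seed independent of the data. The estimate is a function of the last state and the seed. Our own estimators use only fresh random draws, so they do not need a stored seed.

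Let $R(n,p,B)$ be the infimum over $(p,B)$-estimators of the supremum of $\{E(\hat\tau-\tau)^2\}^{1/2}$ under (A). Let $R_{\rm unif}(n,p,B)$ be the same quantity when $f\equiv1$. Put $S=\min(pB,n)$ and

$$\rho_\alpha(n,S)=\begin{cases}(n^2S)^{-s/(2s+d)},&S\le n^{4s/d},\\[2pt] (n^sS^\alpha)^{-2/(4\alpha+d)},&S>n^{4s/d}.\end{cases}\tag{2.1}$$

We use two estimators. Both depend on $M=\min\{n,\ p\lfloor B/(C_0\log^2n)\rfloor\}$. Write $D$ for the dimension of the space of polynomials of degree at most $\ell$ in $d$ variables.

**The multilevel estimator**, used when $M\le n^{4s/d}$. Round $M$ down to a power of two. Let $k_j=2^{jd}$, and let $J$ be the largest integer with

$$k_J\le(4D)^{-1}(nM^{1/2})^{d/(2s+d)}.$$

At level $j$, divide $[0,1]^d$ into $k_j$ dyadic cubes. Divide the indices $1,\dots,n$ into consecutive *slices* of length $t_j=2^{\lceil j(d+2s)\rceil}$, the last possibly incomplete. A *block* consists of the observations in one cube and one slice. Let $H_j$ be the orthogonal projection of $\mathbb R^n$ that fits a separate polynomial of degree at most $\ell$ on each level-$j$ block. Note that $H_0=I$.

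For $j<J$, a level-$j$ *superblock* $\Gamma$ consists of the observations in one level-$j$ cube and one level-$(j+1)$ slice. It is a union of boundedly many blocks of level $j$, and also of boundedly many blocks of level $j+1$. Put

$$Q_\Gamma=Y_\Gamma^t(H_j-H_{j+1})_\Gamma Y_\Gamma,\qquad r_\Gamma=\operatorname{tr}(H_j-H_{j+1})_\Gamma .$$

Summing over all superblocks of all levels gives

$$Q:=\sum_\Gamma Q_\Gamma=Y^t(I-H_J)Y,\qquad r_*:=\sum_\Gamma r_\Gamma=\operatorname{tr}(I-H_J).\tag{2.2}$$

We subsample these sums. If $k_j\le M$, keep all level-$j$ terms. Otherwise split the level-$j$ cubes into $M$ equal groups. Independently for each group and each level-$(j+1)$ slice, choose one cube uniformly from the group, and give the resulting superblock weight $k_j/M$. Call the weighted sums $\hat Q$ and $\hat r$, and set

$$\hat\tau=\hat Q/\max(\hat r,n/2).$$

**The pair estimator**, used when $M>n^{4s/d}$. Let

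$$\alpha=\min(s,1),\qquad h=1/\lceil n^{1/d}\rceil,\qquad u=(n^{4s/d}/M)^{1/(4\alpha+d)}.$$

Fix $D$ disjoint boxes in the unit cube around a set of points on which polynomial interpolation is uniquely solvable. Take them so small that any choice of one point from each has Lagrange polynomials with uniformly bounded coefficients. Place scaled copies of these boxes in $M$ disjoint cubes of side $h$, and cut the first box of each cube into $\lceil1/u\rceil^d$ congruent pieces.

In each cube, keep from the first half of the sample the first observation $(X_{(l)},Y_{(l)})$ in box $l$, for $1\le l\le D$. From the second half, keep the first observation $(X_{(0)},Y_{(0)})$ in the piece containing $X_{(1)}$. Call the cube *complete* if all these observations exist. With $L_l$ the Lagrange polynomials for $X_{(1)},\dots,X_{(D)}$, let $\hat\tau$ be the average over complete cubes of

$$\frac{\{Y_{(0)}-\sum_lL_l(X_{(0)})Y_{(l)}\}^2}{1+\sum_lL_l(X_{(0)})^2},\tag{2.3}$$

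and zero if no cube is complete. For $s\le1$, (2.3) is the half squared difference of Lee, Kim and Park (2006). For $s>1$, it is a corrected difference of the kind used by Aronow and Lopatto (2026) and Dobriban *et al.* (2026).

If $f\equiv1$, take instead $\alpha=s$ and a single box equal to the whole cube. Replace (2.3) by

$$Y_{(0)}^2-Y_{(0)}Y_{(1)}\sum_{l=1}^De_l(X_{(0)})e_l(X_{(1)}),\tag{2.4}$$

where the $e_l$ are an orthonormal basis of the polynomials of degree at most $\ell$ for the uniform distribution on the piece.

All estimators are finally truncated to $[-1,\mu_4]$.

**THEOREM 1.** *Assume (A). There is a constant $C_0$ such that, for $p\ge1$ and $B\ge C_0\log^2n$,*

$$R(n,p,B)\le C\{n^{-1/2}+\rho_{\min(s,1)}(n,S)\log n\},$$

$$R_{\rm unif}(n,p,B)\le C\{n^{-1/2}+\rho_s(n,S)\log n\}.$$

*If also $d\le4s$ and $pB\ge n^{(d/(2s)-1)_+}\log^4n$, then $R(n,p,B)\le Cn^{-1/2}$. If moreover $d<4s$, the multilevel estimator satisfies*

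$$\hat\tau-\tau=n^{-1}\sum_{i=1}^n(\epsilon_i^2-\tau)+o_p(n^{-1/2}).\tag{2.5}$$

**THEOREM 2.** *Let $p\ge1$ and $B\ge\log n$. The following bounds hold even if the errors in (A) are required to be Gaussian.*

*(i) For all $s$ and $d$,*

$$R(n,p,B)\ge R_{\rm unif}(n,p,B)\ge c\{n^{-1/2}+\rho_s(n,S)(\log n)^{-5/2}\}.$$

*(ii) If $s>1$ and $S>n^{4s/d}$, then for every $\eta>0$ and $n\ge n_0(\eta)$,*

$$R(n,p,B)\ge c_\eta\,n^{-\eta}\,(n^sS)^{-2/(d+4)}.$$

*With $S=n$, both parts hold for arbitrary estimators, with no memory restriction.*

We have $\rho_s=\rho_{\min(s,1)}$ outside the case covered by (ii). The two theorems therefore identify the exponent of $R$ throughout the range $B\ge C_0\log^2n$. They leave open the exact logarithmic factors and, in case (ii), the subpolynomial factor.

For $d\le4s$, the product $pB$ needed for the root-$n$ rate is $n^{(d/(2s)-1)_+}$, up to logarithms. When $d<4s$, that budget already gives the first-order behaviour of the average of the unobserved $\epsilon_i^2$. In particular, $\log^4n$ bits and one pass suffice for (2.5) whenever $s\ge d/2$.

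Table 1 gives the case of one derivative. For $d\ge4$, any estimator that attains the rate of Lee, Kim and Park (2006) uniformly under (A) needs $pB$ of order $n$, up to logarithms. For $d\le3$, far less is enough.

TABLE 1 *One-pass estimation with $s=1$, up to logarithmic factors.*

| Dimension | Rate with polylogarithmic memory | Unrestricted rate | Bits needed for the unrestricted rate |
|---|---|---|---|
| $d=1,2$ | $n^{-1/2}$ | $n^{-1/2}$ | polylogarithmic |
| $d=3$ | $n^{-2/5}$ | $n^{-1/2}$ | $n^{1/2}$ |
| $d=4$ | $n^{-1/3}$ | $n^{-1/2}$ | $n$ |
| $d\ge5$ | $n^{-2/(d+2)}$ | $n^{-4/(d+4)}$ | $n$ |

Finally, Theorem 2(ii) with $S=n$ shows that $2(s+1)/(d+4)$ is the unrestricted minimax exponent in model (1.1) for $s>1$ and $d>4s$. Thus neither independence of errors and predictors nor normality improves the exponent of Aronow and Lopatto (2026). In their larger model, they have a finer bound on the subpolynomial factor.

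## 3. PROOF OF THEOREM 1

We bound the risks of the two estimators and then count bits.

*The multilevel estimator.* Write $a_j=2^{-js}$, $N_j=k_j+na_j^2$ and $\rho=(n^2M)^{-s/(2s+d)}$. There are at most $N_j$ blocks, and at most $N_j$ superblocks, of level $j$. The choice of $J$ gives

$$a_J^2\asymp k_J/(nM^{1/2})\asymp\rho,\qquad k_J\le n/(4D).$$

Hence $r_*\ge n-DN_J\ge n/2$.

We first show that

$$EQ_\Gamma^2+Er_\Gamma^2\le C.\tag{3.1}$$

On a level-$j$ superblock, $H_j$ and $H_{j+1}$ have bounded rank, which bounds $r_\Gamma$. Both reproduce the Taylor polynomial of $m$ at the centre of the cube. Subtracting that polynomial leaves $b+\epsilon$ with $|b_i|\le Ca_j$, so on $\Gamma$,

$$|Q_\Gamma|\le4|b|^2+2|H_j\epsilon|^2+2|H_{j+1}\epsilon|^2 .$$

The number of observations in $\Gamma$ is binomial with mean at most $\Lambda t_{j+1}/k_j\le Ca_j^{-2}$. Thus $E|b|^4\le C$. Also $E(v^t\epsilon)^4\le3\mu_4$ for every unit vector $v$. This proves (3.1).

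Given the data, $\hat Q$ is unbiased for $Q$. Level $j$ contributes at most $(k_j/M)\sum_\Gamma Q_\Gamma^2$ to its variance, and contributes nothing if $k_j\le M$. The same holds for $\hat r$ with $r_\Gamma$ in place of $Q_\Gamma$. Therefore

$$n^{-2}E\{(\hat Q-Q)^2+(\hat r-r_*)^2\}\le C\sum_{j<J:\,k_j>M}\Big(\frac{k_j^2}{n^2M}+\frac{k_j^{1-2s/d}}{nM}\Big)\le C(\rho^2+\gamma),\tag{3.2}$$

where

$$\gamma=\begin{cases}0,&d>2s,\\ (nM)^{-1}\log n,&d=2s,\\ n^{-1}M^{-2s/d},&d<2s.\end{cases}$$

For $d>2s$ we used $k_Ja_J^2/(nM)\le C\rho^2$.

With $\mathbf m=(m(X_i))_{i\le n}$, (2.2) gives

$$Q-\tau r_*=\sum_i(\epsilon_i^2-\tau)-(\epsilon^tH_J\epsilon-\tau\operatorname{tr}H_J)+2\epsilon^t(I-H_J)\mathbf m+|(I-H_J)\mathbf m|^2 .$$

The last three terms have second moments $O(N_J)$, $O(na_J^2)$ and $O(n^2a_J^4)$. Put $\tilde r=\max(\hat r,n/2)$, so that $|\tilde r-r_*|\le|\hat r-r_*|$. Before truncation we then have

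$$\hat\tau-\tau=\frac n{\tilde r}\Big\{n^{-1}\sum_i(\epsilon_i^2-\tau)+W\Big\},\qquad EW^2\le C(\rho^2+\gamma+N_J/n^2).\tag{3.3}$$

So the mean squared error is at most $C(n^{-1}+\rho^2+\gamma)$.

Now suppose that $d\le4s$ and $pB\ge n^{(d/(2s)-1)_+}\log^4n$. If $d=4s$, then $M\asymp n$ and $\rho^2\asymp n^{-1}$. If $d<4s$, then $M/(n^{(d/(2s)-1)_+}\log n)\to\infty$, so $\rho^2+\gamma=o(n^{-1})$. In that case also $k_J\le n^{3d/(4s+2d)}=o(n)$. Hence $N_J=o(n)$ and $\tilde r/n\to1$ in probability, and (3.3) yields (2.5).

*The pair estimator.* Since $nh^d\asymp1$, each cube receives all its first-half observations with probability at least $c$. Given the first half, each such cube is completed with probability at least $cu^d$.

Increasing functions of disjoint sets of multinomial counts have nonpositive covariance (Joag-Dev and Proschan, 1983). At each of the two stages, the number of successful cubes therefore has variance at most its mean. By Chebyshev's inequality, there are at least $cMu^d$ complete cubes, except with probability $C/(Mu^d)$.

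Consider a complete cube. The Taylor remainder of $m$ on it is $O(h^s)$ and has $\alpha$-Hölder constant $O(h^{s-\alpha})$. The interpolant of this remainder has the same two properties, and hence so does the interpolation error of $m$. That error vanishes at $X_{(1)}$, so it is $O(h^su^\alpha)$ at $X_{(0)}$. Given the design, the terms (2.3) are thus independent, with bounded variances and means $\tau+O(h^{2s}u^{2\alpha})$.

For (2.4), condition only on the pieces in which the predictors fall. Then $X_{(0)}$ and $X_{(1)}$ are independent and uniform on their piece. The mean of (2.4) is $\tau$ plus the mean squared error of the best polynomial approximation to $m$ on that piece, and so equals $\tau+O(h^{2s}u^{2s})$. These terms are also independent with bounded variances.

In both cases, using truncation on the exceptional event,

$$E(\hat\tau-\tau)^2\le C\{h^{4s}u^{4\alpha}+(Mu^d)^{-1}\}\le C\rho_\alpha(n,M)^2 .\tag{3.4}$$

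*Memory.* Truncate responses at $\pm n$, and round stored numbers to $C\log n$ binary places. Response truncation occurs with probability $O(n^{-3})$, which is negligible because the estimate is bounded.

In the multilevel estimator, evaluate the polynomials at the rounded predictors. With rounding error below $a_J$, the Taylor bounds above are unchanged. Each $Q_\Gamma$ and $r_\Gamma$ is then computed exactly from boundedly many sums of products, each of $O(\log n)$ bits, even if a Gram matrix is singular. All remaining roundings, in either estimator, are amplified by at most a fixed power of $n$. For large $C$ they change the estimate by at most $n^{-2}$.

The multilevel computation splits into $M$ tasks, each following at most one superblock per level at any time. A task uses $O(\log^2n)$ bits. The pair estimator also splits into $M$ tasks, one per cube, each using $O(\log n)$ bits. In both cases the tasks interact only through two running totals. They can therefore be divided among the $p$ passes, and $B$ bits suffice if $C_0$ is large.

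Finally, $cS/\log^2n\le M\le S$, and the exponents of $S$ in (2.1) lie in $(-1/2,0)$. Hence $\rho_\alpha(n,M)\le C\rho_\alpha(n,S)\log n$. If $d=2s$, then

$$\gamma^{1/2}\le n^{-1/2}M^{-1/4}\log^{1/2}n\le C\rho_\alpha(n,S)\log n,$$

and otherwise $\gamma\le n^{-1}$. Together with (3.3) and (3.4), this proves the theorem. ∎

## 4. PROOF OF THEOREM 2

We join two priors with different values of $\tau$ by a path. Along the path, the derivative of the acceptance probability of a test is a sum of covariances with degenerate U-statistics. Sections 4.1 and 4.2 bound such covariances, and Sections 4.3 and 4.4 construct the paths.

A function of several independent arguments is called *degenerate* if its integral over any one argument vanishes.

### 4.1. An inequality for several communicating parties

**LEMMA 1.** *Let $r\ge2$, and let $A_{l,i}$, $1\le l\le r$, $1\le i\le k$, be independent random elements of standard Borel spaces. Put $\mathbf A_l=(A_{l,i})_{i\le k}$. Let $\Pi$ be a function of $(\mathbf A_1,\dots,\mathbf A_r)$ with at most $e^b$ values, $b\ge1$, whose level sets are products of $r$ measurable sets. Let $w_i=w_i(A_{1,i},\dots,A_{r,i})$ be square integrable and degenerate, and put $v_{l,i}=E(w_i^2\mid A_{l,i})$. Then, for $q>1$,*

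$$\Big\|E\Big(\sum_iw_i\,\Big|\,\Pi\Big)\Big\|_2^2\le32r^2(2k)^{1/q}\,b\,\max_{l,i}\|v_{l,i}\|_q .$$

*Proof.* Write $A_i=A_{1,i}$ and $A_i'=(A_{2,i},\dots,A_{r,i})$. Let $\mathbb E_{i,j}$ denote conditional expectation given $(\Pi,A_{\le i},A'_{\ge j})$.

Given $\Pi$, the vectors $\mathbf A_l$ remain independent. So on each level set of $\Pi$, the operator $\mathbb E_{i,j}$ is a tensor product of two conditional expectations, and

$$P_i=\mathbb E_{i,i}-\mathbb E_{i-1,i}-\mathbb E_{i,i+1}+\mathbb E_{i-1,i+1}$$

is a tensor product of two martingale difference projections. The $P_i$ are therefore orthogonal projections, orthogonal to each other and to $E(\cdot\mid\Pi)$. The first factor of $P_i$ annihilates $w_j$ for $j<i$, and the second annihilates $w_j$ for $j>i$.

Let $U=\sum_iw_i$. Bessel's inequality gives

$$\|E(U\mid\Pi)\|_2^2+\sum_i\|P_iw_i\|_2^2\le\|U\|_2^2=\sum_i\|w_i\|_2^2 .$$

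Expanding $\|P_iw_i\|_2^2=E(w_iP_iw_i)$ and using $\mathbb E_{i,i}w_i=w_i$, we obtain

$$\|E(U\mid\Pi)\|_2^2\le\sum_i\big(\|\mathbb E_{i-1,i}w_i\|_2^2+\|\mathbb E_{i,i+1}w_i\|_2^2\big).\tag{4.1}$$

Put $W_i=(\Pi,A_{<i},A'_{>i})$ and

$$\beta_{j,i}=\|E\{w_i\mid W_i,(A_{l,i})_{l\ne j}\}\|_2^2 .$$

By Jensen's inequality, the $i$th term in (4.1) is at most $\beta_{1,i}+\beta_{2,i}$.

Fix $i$, and let $\mu_l$ be the law of $A_{l,i}$. Given $W_i$, the variables $A_{1,i},\dots,A_{r,i}$ are independent, with densities $F_l(a_l)$ relative to $\mu_l$. These densities are random through $W_i$. Averaging a conditional joint density gives the unconditional one, so for almost every $(a_1,\dots,a_r)$ and every $I\subset\{1,\dots,r\}$,

$$E\prod_{l\in I}F_l(a_l)=1 .$$

Let $h_{l,i}(a_l)=E\{F_l(a_l)^{1/2}-1\}^2$, which is at most $2$. If $F,F'\ge0$ and $EF=EF'=EFF'=1$, then

$$E(\sqrt{FF'}-1)^2=E(\sqrt F-\sqrt{F'})^2 .$$

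The triangle inequality and induction now give, for almost every $(a_1,\dots,a_r)$,

$$\Big\|\prod_{l\in I}F_l(a_l)^{1/2}-1\Big\|_2\le\sum_{l\in I}h_{l,i}(a_l)^{1/2}.\tag{4.2}$$

By degeneracy, the Cauchy–Schwarz inequality and $\int(\sqrt{F_j}+1)^2d\mu_j\le4$,

$$\Big(\int w_iF_j\,d\mu_j\Big)^2=\Big(\int w_i(F_j-1)\,d\mu_j\Big)^2\le4\int w_i^2(\sqrt{F_j}-1)^2d\mu_j .$$

Multiply by $\prod_{l\ne j}F_l$, integrate over the other arguments, and average over $W_i$. By (4.2),

$$\beta_{j,i}\le4\int w_i^2\,E\Big(\prod_lF_l^{1/2}-\prod_{l\ne j}F_l^{1/2}\Big)^2\prod_ld\mu_l\le16r\sum_lE\{v_{l,i}h_{l,i}(A_{l,i})\}.\tag{4.3}$$

Squared Hellinger distance is at most Kullback–Leibler divergence. Hence $Eh_{l,i}(A_{l,i})$ is at most the mutual information $\mathsf I(A_{l,i};W_i)$. The $\mathbf A_l$ are independent given $\Pi$, and their coordinates are independent unconditionally. So this information equals $\mathsf I(A_{1,i};\Pi\mid A_{1,<i})$ for $l=1$, and $\mathsf I(A_{l,i};\Pi\mid A_{l,>i})$ for $l>1$. By the chain rule,

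$$\sum_iEh_{l,i}\le\mathsf I(\mathbf A_l;\Pi)\le b .$$

Hölder's inequality then gives

$$\sum_iE(v_{l,i}h_{l,i})\le\Big(\sum_iEv_{l,i}^qh_{l,i}\Big)^{1/q}b^{1-1/q}\le(2k)^{1/q}\,b\,\max_i\|v_{l,i}\|_q .$$

Combining this with (4.1) and (4.3) proves the lemma. ∎

### 4.2. A reference experiment

Let points arrive during the time interval $[0,1]$ as a Poisson process of rate $8n$. Each point carries independent marks $(X,Z,\xi,\xi',\omega)$. Here $X$ is uniform on $[0,1)^d$, $Z$ is Bernoulli with mean $1/2$, $\xi$ and $\xi'$ are standard normal, and $\omega$ is uniform on $[0,1]$.

Take a function $G$ with values in $[0,1]$, a function $m$, and $v\ge0$. Retain a point if $Z=1$ and $\omega\le G(X)$, and report it as

$$(X,\ m(X)+\xi+v^{1/2}\xi').$$

Run a given estimator on the first $n$ retained points. For $\delta>0$, let $T$ be the indicator that at least $n$ points are retained and $\hat\tau\le1+\delta/2$. Write $\Phi(G,m,v)=ET$.

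Call $(G,m)$ *admissible* if $G\ge\max(1/2,1/\Lambda)$ and $m$ satisfies (A). Then at least $n$ points are retained with probability $1-o(1)$. On that event they form a sample from (1.1) with Gaussian errors, $\tau=1+v$, and $f=G/\int G\in[\Lambda^{-1},\Lambda]$.

We shall choose $\delta\to0$ and priors $\pi_t$, $0\le t\le1$, on $(G,m)$, and put

$$F(t)=\int\Phi(G,m,(1-t)\delta)\,d\pi_t .$$

Suppose that $(G,m)$ is admissible with probability $1-o(1)$ under $\pi_0$ and $\pi_1$. If the estimator has maximal root mean squared error $R$, Markov's inequality gives

$$F(1)-F(0)\ge1-8R^2/\delta^2-o(1).$$

Thus

$$\sup_t|F'(t)|\le1/2\quad\text{implies}\quad R\ge c\delta .\tag{4.4}$$

The priors are built from cells. Regard $[0,1)^d$ as a torus, let $1/h$ be an integer, and put $k=h^{-d}$ and $\lambda=8n/k$. Shifting the grid of side $h$ by the vectors in $\{0,h/2\}^d$ gives $2^d$ grids, each with $k$ cells. In a cell, let $z\in[0,1)^d$ be the rescaled coordinate.

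Choose a smooth $\varphi$ with compact support in $(0,1)^d$ such that

$$\sum_{a\in(\mathbb Z/2)^d}\varphi^2(z-a)=1 .$$

At each $x$, the values of $\varphi^2(z)$ for the $2^d$ cells containing $x$ then sum to one.

Suppose that $m$ is a sum of boundedly many terms $a\varphi(z)P(z)$ per cell, where $|a|\le a_*$ and the polynomials $P$ have bounded degrees and coefficients. Its derivatives of order $j\le\lceil s\rceil$ are $O(a_*h^{-j})$. Hence

$$m\text{ satisfies (A) for large }n\text{ if }a_*h^{-s}\to0 .\tag{4.5}$$

Fix one grid. Its cells carry independent Poisson processes of rate $\lambda$, with marks $o=(z,Z,\xi,\xi',\omega)$ of a common law $\mathbb Q$. For a symmetric function $\Delta$ of $r$ marks, let $U(\Delta)$ be the sum of $\Delta$ over all sets of $r$ points that lie in a common cell.

**LEMMA 2.** *Let $r\ge2$, $k\le n^3$ and $q=\log n$. Let $\Delta$ be symmetric and degenerate, and put $V(o)=\int\Delta^2(o,\cdot)\,d\mathbb Q^{r-1}$. For every $(G,m,v)$ and every $(p,B)$-estimator with $B\ge\log n$,*

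$$|E\{TU(\Delta)\}|\le C_r(\log n)^{3/2}\{S\lambda^{r-1}(\lambda+\log n)\|V\|_q\}^{1/2}.$$

*With $S=n$, the bound holds for every estimator.*

*Proof.* By degeneracy,

$$EU(\Delta)^2=k\lambda^rEV/r!\le8n\lambda^{r-1}\|V\|_q .$$

This settles the case $S=n$. So assume $S=pB$, and condition on the seed.

Define the *depth* of $r$ points as the least $j$ for which their arrival times lie in distinct dyadic intervals of length $2^{-j}$. With any one time fixed, the remaining times giving depth at least $j$ have Lebesgue measure at most $r^22^{-j}$.

Let $U_j$ be the part of $U(\Delta)$ coming from sets of depth $j$. The sum of the $U_j$ over $j>\lceil\log_2n\rceil$ has second moment at most $C_r\lambda^{r-1}\|V\|_q$. It is therefore enough to show, for each $j$, that

$$|E(TU_j)|^2\le C_r\,pB\,q\,\lambda^{r-1}(\lambda+q)\|V\|_q .\tag{4.6}$$

Assign the $2^j$ time intervals independently and uniformly to $r$ parties. For an assignment $\chi$, let $U_j^\chi$ be the part of $U_j$ coming from sets with one point in the intervals of each party. Points of a set of depth $j$ lie in distinct intervals, so

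$$U_j=(r^r/r!)\,E_\chi U_j^\chi .$$

We may therefore fix $\chi$ and prove (4.6) for $U_j^\chi$.

Let $A_{l,i}$ be the process in cell $i$ restricted to the intervals of party $l$. These processes are independent. Put $\kappa=\Delta\cdot1\{\text{depth}=j\}$. Then $U_j^\chi=\sum_iw_i$, where

$$w_i=\sum_{x_1\in A_{1,i}}\cdots\sum_{x_r\in A_{r,i}}\kappa(x_1,\dots,x_r).$$

Each $w_i$ is degenerate, because marks are independent of times.

Let $\Pi$ record, at the end of each interval in each pass, the state of the estimator and the number of points retained so far in that pass, capped at $n$. It has at most $\exp(C2^jpB)$ values, and it determines $T$. It takes a specified value exactly when every interval, in every pass, carries the specified initial record to the specified final record. These are separate conditions on the inputs of the parties, so the level sets of $\Pi$ are products.

It remains to bound $v_{l,i}$. Let $|\cdot|$ denote the norm of $L^2((\lambda\,dt\times\mathbb Q)^{r-1})$. Degeneracy in the other $r-1$ arguments gives

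$$v_{l,i}\le\Big|\sum_{x\in A_{l,i}}\kappa(x,\cdot)\Big|^2,\qquad|\kappa(x,\cdot)|^2\le r^22^{-j}\lambda^{r-1}V(o),$$

where $o$ is the mark of $x$. Given the times, the summands $\kappa(x,\cdot)$ are independent and centred. For such elements $\zeta_i$ of an $L^2$ space, symmetrization and the Khintchine and Minkowski inequalities give

$$E\Big|\sum\zeta_i\Big|^{2q}\le(Cq)^qE\Big(\sum|\zeta_i|^2\Big)^q .$$

A Poisson variable with mean at most $\lambda$ has $L^q$ norm at most $C(\lambda+q)$. Hence

$$\|v_{l,i}\|_q\le C_r\,q\,2^{-j}\lambda^{r-1}(\lambda+q)\|V\|_q .$$

Apply Lemma 1 with $b=C2^jpB$. The factors $2^j$ and $2^{-j}$ cancel, and $(2k)^{1/q}\le C$. This proves (4.6). ∎

### 4.3. Proof of part (i)

The term $n^{-1/2}$ follows from the usual two-point comparison of $\tau=1$ and $\tau=1+cn^{-1/2}$ with $m=0$.

For the other term, note that

$$\rho:=\rho_s(n,S)=\min\{(n^2S)^{-s/(2s+d)},\ (nS)^{-2s/(4s+d)}\}.$$

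Take $1/h=\lceil\rho^{-1/(2s)}\rceil$ and $\delta=c_1\rho(\log n)^{-5/2}$. Then $k\le n^3$ and $\lambda\le8n\rho^{d/(2s)}$, so

$$\rho^2S\lambda(\lambda+1)\le72 .\tag{4.7}$$

Under $\pi_t$, let $G=1$ and

$$m=(t\delta)^{1/2}\sum_{\mathcal C}\theta_{\mathcal C}\varphi_{\mathcal C}.$$

The sum runs over the cells of all grids, $\varphi_{\mathcal C}$ is the copy of $\varphi$ on $\mathcal C$, and the $\theta_{\mathcal C}$ are independent standard normal variables. With probability $1-o(1)$ we have $\max|\theta_{\mathcal C}|\le C\log^{1/2}n$, and then (4.5) shows that $(G,m)$ is admissible.

Condition on the times and on all $(X_i,Z_i)$. The reported responses are centred Gaussian with variances $1+\delta$ and covariances $t\delta\Sigma_{ij}$ for $i\ne j$, where

$$\Sigma_{ij}=Z_iZ_j\sum_{\mathcal C}\varphi_{\mathcal C}(X_i)\varphi_{\mathcal C}(X_j).$$

Put $\Sigma_{ii}=0$. Changing $t$ to $t+\varepsilon$ has the same effect on the responses as changing the covariance matrix of $(\xi_i)$ from $I$ to $I+\varepsilon\delta\Sigma$. Differentiating that Gaussian density gives

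$$F'(t)=\delta E\Big(T\sum_{i<j}\Sigma_{ij}\xi_i\xi_j\Big)=\delta\sum_{\rm grids}E\{TU(\Delta)\},\qquad\Delta(o_1,o_2)=\prod_{l=1}^2Z_l\varphi(z_l)\xi_l .$$

The conditional derivative is bounded by the squared number of points, which justifies differentiating under the expectation.

Here $V(o)\le\xi^2$, so $\|V\|_q\le C\log n$. Apply Lemma 2 conditionally on $m$, and use (4.7):

$$|F'(t)|\le C\delta(\log n)^{5/2}\{S\lambda(\lambda+1)\}^{1/2}\le Cc_1 .$$

For small $c_1$, part (i) follows from (4.4). ∎

### 4.4. Proof of part (ii)

We now perturb the design together with $m$. The next lemma provides a signed mixture under which a polynomial has the second moments of white noise, except near configurations with close points. Write $\|\cdot\|$ for total variation.

**LEMMA 3.** *Fix an integer $K\ge2$ and $\eta,g_0\in(0,1)$. For each $u\in(0,1]$ there is a signed measure $\nu_0$ on pairs $(g,P)$, where $g:[0,1]^d\to[g_0,1]$ is continuous and $P$ belongs to a fixed finite set of polynomials, with $\|\nu_0\|\le Cu^{-2-\eta}$ and the following property. For $1\le r\le K$, distinct points $\mathbf z=(z_1,\dots,z_r)$, and $i,j\le r$,*

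$$\int P(z_i)P(z_j)\prod_{l=1}^rg(z_l)\,d\nu_0=1\{i=j\}\{1-e_i(\mathbf z)\}.\tag{4.8}$$

*Here $e_1=0$ if $r=1$, and for $r\ge2$,*

$$0\le e_i(\mathbf z)\le\min\Big\{1,\ Cu^{d-\eta}\prod_{l\ne i}|z_i-z_l|^{-(d-\eta)}\Big\}.\tag{4.9}$$

*The constant $C$ and the set of polynomials do not depend on $u$.*

*Proof.* Say that a function of $\mathbf z$ has *cost* at most $A$ if it is an integral of products $\prod_l\chi_l(z_l)$, with continuous $|\chi_l|\le1$, against a signed measure of total variation at most $A$. Cost is subadditive and submultiplicative.

For $t>0$, define a polynomial in $(x,x')$ by

$$\Psi_t(z,z';x,x')=te^{-t|z-z'|^2}\langle x-z',z-z'\rangle\langle x'-z',z-z'\rangle .$$

Its coefficients, as functions of $(z,z')$, have cost bounded uniformly in $t$. To see this, note that $t(z-z')_a(z-z')_be^{-t|z-z'|^2}$ is the value at $y=t^{1/2}(z-z')$ of $y_ay_be^{-|y|^2}$. This even function has an integrable Fourier transform, and $\cos\langle\vartheta,z-z'\rangle$ has cost at most $2$ for every $\vartheta$.

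Let

$$\Omega_r=\Big\{\mathbf t\in(0,\infty)^{r-1}:\prod_l\max(1,t_l)\le u^{-2}\Big\}.$$

Its indicator is at most $\{u^2\prod_l\max(1,t_l)\}^{-1-\eta/2}$, so its volume is at most $Cu^{-2-\eta}$. Put $\mathcal E_1=1$ and, for $r\ge2$,

$$\mathcal E_r(\mathbf z;x,x')=\sum_{i=1}^r\int_{\Omega_r}\prod_{l\ne i}\Psi_{t_l}(z_i,z_l;x,x')\,d\mathbf t .$$

The $i$th term vanishes if $x$ or $x'$ equals some $z_l$ with $l\ne i$. Hence $\mathcal E_r(\mathbf z;z_i,z_j)=0$ for $i\ne j$. With independent variables $\gamma_l$ of density $te^{-t}$, we also have

$$\mathcal E_r(\mathbf z;z_i,z_i)=\Pr\Big\{\prod_{l\ne i}\max(1,\gamma_l|z_i-z_l|^{-2})\le u^{-2}\Big\}=:1-e_i(\mathbf z).$$

Markov's inequality with exponent $(d-\eta)/2$ gives (4.9).

Now consider the space of polynomials in $(x,x')$ that are symmetric under interchange of $x$ and $x'$ and have degree less than $K$ in each. It has a basis of the form $P_\beta(x)P_\beta(x')$. Write

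$$\mathcal E_r=\sum_\beta c_{r\beta}(\mathbf z)P_\beta(x)P_\beta(x').$$

Each $c_{r\beta}$ is symmetric in $z_1,\dots,z_r$ and has cost at most $Cu^{-2-\eta}$. With independent random signs $\varsigma_j$, the symmetrization of $\prod_l\chi_l(z_l)$ equals

$$\frac1{r!}E\Big\{\varsigma_1\cdots\varsigma_r\prod_l\sum_j\varsigma_j\chi_j(z_l)\Big\}.$$

Consequently

$$c_{r\beta}(\mathbf z)=\int\prod_l\chi(z_l)\,d\mu_{r\beta}(\chi),\qquad|\chi|\le1,\qquad\|\mu_{r\beta}\|\le Cu^{-2-\eta}.$$

The set $\{(a,b):g_0\le a-|b|,\ a+|b|\le1\}$ has nonempty interior, so monomials are linearly independent on it. It therefore carries a finitely supported signed measure $\zeta_r$ with

$$\int a^ib^j\,d\zeta_r=1\{(i,j)=(0,r)\}\qquad(i+j\le K).$$

For $g=a+b\chi$ and $r'\le K$, this gives

$$\int\prod_{l\le r'}g(z_l)\,d\zeta_r=1\{r'=r\}\prod_{l\le r'}\chi(z_l).$$

Let $\nu_0$ be the sum, over $1\le r\le K$ and $\beta$, of the images of $\zeta_r\times\mu_{r\beta}$ under $(a,b,\chi)\mapsto(a+b\chi,P_\beta)$. The left side of (4.8) then equals $\mathcal E_r(\mathbf z;z_i,z_j)$. ∎

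*The priors.* The assumptions of (ii) imply $d>4s>4$. Fix $\eta\in(0,1)$ and an integer $K\ge\max(4/\eta,3d/s)$. Choose $g_0<1$ with $g_0^{2^dK}\ge\max(1/2,1/\Lambda)$. Constants may now depend on $\eta$. Set

$$u=(n^{4s/d}/S)^{1/(d+4)},\qquad\rho=n^{-2s/d}u^2=\rho_1(n,S),\qquad\delta=\rho n^{-2\eta},$$

$$1/h=\lceil n^{(1+\eta)/d}\rceil,\qquad a_*=h^s/\log n .$$

Then

$$n^{-1/9}\le u\le1,\qquad\rho^2Su^d=1,\qquad k\le Cn^2,\qquad\lambda\le8n^{-\eta}.$$

By rescaling a fixed finitely supported measure, choose a signed measure $\mu$ on $[-a_*,a_*]$ with

$$\int a^j\,d\mu=1\{j=2\}\quad(0\le j\le K),\qquad\|\mu\|\le Ca_*^{-2}.$$

Let $\nu=\delta\,\nu_0\times\mu$, a signed measure on triples $(g,P,a)$, with Jordan decomposition $\nu_+-\nu_-$. Since $2s/d<1/2$,

$$\|\nu\|\le C\delta u^{-2-\eta}a_*^{-2}\le Cn^{-2\eta+\eta/2+\eta/9}\log^2n\le n^{-\eta}.\tag{4.10}$$

Under $\pi_t$, give each cell of each grid an independent Poisson collection of triples with intensity $t\nu_++(1-t)\nu_-$. Start from $G=1$ and $m=0$. On its own cell, each triple multiplies $G$ by $g(z)$ and adds $b(z)=a\varphi(z)P(z)$ to $m$.

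By (4.10), the probability that some cell has more than $K$ triples is at most $Cn^{2-\eta K}=o(1)$. Outside this event, $(G,m)$ is admissible, by (4.5) and the choice of $g_0$.

*The derivative.* Adding one triple to a cell has the same effect on the reported data as the following change in the law of the marks in that cell. The variable $Z$ becomes Bernoulli with mean $g(z)/2$, and $\xi$ becomes $N(b(z),1)$ when $Z=1$. The new law has density $1+\psi$ relative to $\mathbb Q$, where

$$\psi(o)=(2Z-1)\big[g(z)\exp\{Z(b(z)\xi-b(z)^2/2)\}-1\big].$$

In particular $\int\psi\,d\mathbb Q=0$ and $\int|\psi|\,d\mathbb Q\le2$. The resulting change in $\Phi$ is

$$E\Big[T\Big\{\prod_{o\text{ in the cell}}(1+\psi(o))-1\Big\}\Big].\tag{4.11}$$

Similarly, changing $v$ is equivalent to changing the variance of $\xi$ when $Z=1$. Hence

$$\partial\Phi/\partial v=\tfrac12E\Big\{T\sum_iZ_i(\xi_i^2-1)\Big\}.$$

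The intensities of the triples are finite and $\Phi$ is bounded, so the Poisson series for $F$ may be differentiated term by term. The derivative due to the intensity in one cell is the $\nu$-integral of (4.11), averaged over $\pi_t$. Expand the product in (4.11), and distribute $\partial\Phi/\partial v$ over the grids using $\sum_{\mathcal C}\varphi_{\mathcal C}^2=1$. This gives

$$F'(t)=\sum_{\rm grids}\sum_{r\ge1}E\{TU(\Delta_r)\},\tag{4.12}$$

where

$$\Delta_r(o_1,\dots,o_r)=\int\prod_{l=1}^r\psi(o_l)\,d\nu-1\{r=1\}\frac\delta2Z_1\varphi^2(z_1)(\xi_1^2-1).$$

Every $\Delta_r$ is symmetric and degenerate. In (4.12), the pair $(G,m)$ has law $\pi_t$ and is independent of the reference process. So Lemma 2 applies conditionally on it.

The terms with $r>K$ contribute at most

$$Ck\sum_{r>K}(2\lambda)^r/r!\le Cn^{2-\eta K}=o(1).\tag{4.13}$$

For $r\le K$, write

$$\prod_{l=1}^r\psi(o_l)=\prod_{l=1}^r(2Z_l-1)\sum_{I\subset\{1,\dots,r\}}(-1)^{r-|I|}\,\mathcal L_I(a)\prod_{l\in I}g(z_l),$$

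where, with $c_l=Z_l\varphi(z_l)P(z_l)$,

$$\mathcal L_I(a)=\exp\Big(a\sum_{l\in I}c_l\xi_l-\frac{a^2}2\sum_{l\in I}c_l^2\Big).$$

Expand $\mathcal L_I$ in $a$ through degree $K$. Integration against $\mu$ keeps only the coefficient of $a^2$, which is

$$\frac12\Big\{\Big(\sum_{l\in I}c_l\xi_l\Big)^2-\sum_{l\in I}c_l^2\Big\}.$$

Since $\|\nu\|\le1$ and $a_*^{K+1}\le n^{-3}$, the Taylor remainders contribute at most $Cn^{-3}\Xi$ to $|\Delta_r|$, where

$$\Xi=\prod_{l=1}^r(1+|\xi_l|)^{K+1}e^{Ca_*|\xi_l|}.$$

By (4.8), integrating the coefficient of $a^2$ against $\delta\prod_{l\in I}g(z_l)\,d\nu_0$ gives

$$\frac\delta2\sum_{i\in I}Z_i\varphi^2(z_i)(\xi_i^2-1)\{1-e_i(\mathbf z_I)\}.$$

Consider the terms that do not involve $e_i$. For $r\ge2$ they sum to zero, because $\sum_{I\ni i}(-1)^{r-|I|}=0$. For $r=1$ they cancel the last term of $\Delta_1$, because $(2Z-1)Z=Z$. Therefore, almost everywhere,

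$$|\Delta_r|\le\delta\sum_{|I|\ge2}\sum_{i\in I}(1+\xi_i^2)e_i(\mathbf z_I)+Cn^{-3}\Xi\qquad(1\le r\le K).\tag{4.14}$$

For $r=1$ the sum is empty, so $E|U(\Delta_1)|=O(n^{-2})$.

Let $2\le r\le K$. The function $|z|^{-(d-\eta)}$ is locally integrable, and $e_i^2\le e_i$. By (4.9), with any one of $z_1,\dots,z_r$ fixed, the integral of $e_i^2(\mathbf z_I)$ over the others is at most $Cu^{d-\eta}$. To see this, integrate first over the free variables other than $z_i$, and then over $z_i$ if it is free. Thus (4.14) and the Gaussian moment bounds at $q=\log n$ give

$$\|V\|_q\le C(\delta^2u^{d-\eta}\log^2n+n^{-5}).$$

Since $S\delta^2u^{d-\eta}=n^{-4\eta}u^{-\eta}\le n^{-3\eta}$, Lemma 2 yields

$$|E\{TU(\Delta_r)\}|\le C(n^{-3\eta}+n^{-4})^{1/2}\log^3n=o(1).$$

Together with (4.12) and (4.13), this shows that $\sup_t|F'(t)|=o(1)$, uniformly in the estimator, $p$ and $B$. By (4.4), the risk is at least $c\rho n^{-2\eta}$. Since $\eta$ is arbitrary, part (ii) follows.

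In both parts, the memory restriction was used only through Lemma 2, which holds for all estimators when $S=n$. This proves the last assertion of the theorem. ∎
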